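\documentclass[11pt, oneside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\scp}[2]{\left\langle {#1}\,,\,{#2}\right\rangle}
\newcommand{\p}{\partial}
\newcommand{\eps}{\epsilon}

\title{A short proof of the rough Type-II variational principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Leok showed that a controlled path in $T^*\R^N$ is a critical point of the Type-II action under smooth variations exactly when it satisfies the rough Hamilton's equations in integral form. Their setting is that of smooth Hamiltonians and a geometric $\alpha$-H\"older rough path with $\alpha\in(\frac13,\frac12]$, and their proof rests on a rough fundamental lemma of the calculus of variations. We give a proof that needs no such lemma. Differentiating the sums that define the action, we find that the first variation is the ordinary $L^2$ pairing of the residuals of Hamilton's equations with the time derivatives of the variations. The Type-II boundary conditions leave these derivatives free, and both implications follow. For the same range of $\alpha$, the proof also covers non-geometric rough paths, with a $C^1$ drift Hamiltonian and $C^3$ noise Hamiltonians.
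\end{abstract}

\tableofcontents

\section{Introduction}
In adjoint sensitivity analysis, a state is evolved forwards from an initial value and a costate is evolved backwards from a terminal value. The pair forms a Hamiltonian system, and this structure explains why symplectic integrators compute gradients accurately \cite{SS16, TL24}. The variational principle that matches such boundary data is the Type-II principle in phase space, which underlies the discrete Hamiltonian variational integrators of \cite{LZ11}. For Stratonovich noise, it was shown in \cite[Thm.~2.1]{HT18} that solutions of Hamilton's equations are critical points of the Type-II action, and the converse was posed as a question. More recently, Hu and Leok \cite[Thm.~2.1]{HL26} proved both implications pathwise, for systems driven by a geometric rough path \cite{Lyo98, FH20}. That theorem is the basis of their study of rough adjoint systems and rough variational integrators.

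The implication that takes work is the one from criticality to the equations of motion. For irregular drivers it is usually obtained from an adapted fundamental lemma of the calculus of variations, see \cite[Lem.~2.1]{SC21} and \cite[Lem.~3.3]{Sah25} for semimartingales and \cite[Lem.~B.4]{CHLN22} for rough paths. These lemmas are proved by letting test functions tend to an indicator function inside the stochastic or rough integral. In the rough case, the controlled path norms of the test functions diverge, and this growth has to be balanced against the length of the intervals on which they vary. The proof in \cite{HL26} follows this route, using a version of the lemma of \cite{CHLN22} that allows non-zero endpoint values \cite[Lem.~A.1, Cor.~A.2]{HL26}.

Our aim is to remove this part of the argument. The guiding idea is the classical one of du Bois-Reymond \cite{dBR79}: integrate by parts so that the time derivative lands on the variation. To apply it, we express the variation of a rough integral as a Riemann--Stieltjes integral against an indefinite rough integral. This step is a pathwise counterpart of the associativity of the Stratonovich integral used in \cite{HT18}, and it is in line with the familiar reading of a rough differential as the distributional derivative of its integral \cite[Ch.~13]{FH20}. The variational principle itself is due to \cite{HL26}.

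\paragraph{Main contributions.}
In Theorem \ref{thm:RVP}, we derive both implications of \cite[Thm.~2.1]{HL26} from a single formula for the first variation. The only input from rough path theory is the construction of the integrals in the action, with its standard local error bound. The proof includes the differentiability of the action along variations, which is used without a separate argument in \cite{HL26}. It applies on $T^*\R^N$ to every $\alpha$-H\"older rough path with $\alpha\in(\frac13,\frac12]$, geometric or not, when the drift Hamiltonian is $C^1$ and the noise Hamiltonians are $C^3$.

\paragraph{Outline of the paper.}
\begin{itemize}
    \item In Section \ref{sec:RVP}, we recall the integrals that enter the action and then state and prove the variational principle. We follow this with its consequences and a comparison with the earlier proof.
    \item In Section \ref{sec:conclusion}, we summarise the argument and mention two questions that it does not address.
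\end{itemize}

\section{Rough variational principles}\label{sec:RVP}
Throughout this section, $t_0<t_1$ and $\alpha\in(\frac13,\frac12]$ are fixed. We write $y_{s,t}:=y_t-y_s$ for the increments of a path. The symbol $\sum_{\cP}$ denotes a sum over the intervals $[s,t]$ of a partition $\cP$ of $[t_0,t_1]$, and $|\cP|$ is the mesh of the partition. Our notation otherwise stays close to \cite{HL26}.

\subsection{Rough and Riemann--Stieltjes integrals}\label{subsec:integrals}
Let $\bZ=(Z,\ZZ)$ be an $\alpha$-H\"older rough path over $\R^K$. That is, $Z_{s,t}=\mathcal{O}(|t-s|^\alpha)$, $\ZZ_{s,t}=\mathcal{O}(|t-s|^{2\alpha})$ and $\ZZ_{s,t}=\ZZ_{s,u}+\ZZ_{u,t}+Z_{s,u}\otimes Z_{u,t}$. A controlled path $y\in\mathcal{D}^{2\alpha}_Z(\R^m)$ is an $\R^m$-valued path, given together with an $\mathcal{L}(\R^K,\R^m)$-valued Gubinelli derivative $y'$, for which the norm
\begin{align*}
    \|y\|:=|y_{t_0}|+|y'_{t_0}|+\sup_{s<t}\frac{|y'_{s,t}|}{|t-s|^\alpha}+\sup_{s<t}\frac{|y_{s,t}-y'_sZ_{s,t}|}{|t-s|^{2\alpha}}
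\end{align*}
is finite. As $2\alpha\le1$, we may and do regard smooth paths as controlled paths with $y'=0$.

For $F\in C^2(\R^m,\R^K)$, $y\in\mathcal{D}^{2\alpha}_Z(\R^m)$ and $q,p\in\mathcal{D}^{2\alpha}_Z(\R^N)$, the following limits exist and define the rough integrals \cite{Gub04}, \cite[Sec.~4.3, Lem.~7.3]{FH20},
\begin{align}
    \int_{t_0}^{t_1}F(y_t)\,d\bZ_t&:=\lim_{|\cP|\to0}\sum_{\cP}\Big(F(y_s)Z_{s,t}+DF(y_s)y'_s\ZZ_{s,t}\Big)\,,\label{eq:def dZ}\\
    \int_{t_0}^{t_1}\scp{p_t}{dq_t}&:=\lim_{|\cP|\to0}\sum_{\cP}\Big(\scp{p_s}{q_{s,t}}+\scp{p'_s}{q'_s}\ZZ_{s,t}\Big)\,.\label{eq:def pdq}
\end{align}
Here, summing over repeated indices, $FZ=F_kZ^k$, $DF\,y'\ZZ=\p_iF_k\,(y')^i_j\,\ZZ^{jk}$ and $\scp{p'}{q'}\ZZ=(p')^i_j(q')^i_k\,\ZZ^{jk}$. Integrals over subintervals are defined in the same way and are additive. The construction comes with the error bound \cite[Thm.~4.10, Lem.~7.3]{FH20}
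\begin{align}
    \left|\int_s^tF(y_r)\,d\bZ_r-F(y_s)Z_{s,t}-DF(y_s)y'_s\ZZ_{s,t}\right|\le C|t-s|^{3\alpha}\qquad\text{whenever }\|y\|\le M\,,\label{eq:local}
\end{align}
where $C$ depends only on $M$, $F$, $\bZ$, $\alpha$ and $t_1-t_0$. The cited lemma takes $F$ and its first two derivatives to be bounded, which is no restriction because paths with $\|y\|\le M$ stay in a fixed ball. By \eqref{eq:local}, the indefinite integral is continuous. Moreover, the errors in \eqref{eq:local} add up over $\cP$ to at most $C(t_1-t_0)|\cP|^{3\alpha-1}$, so the convergence in \eqref{eq:def dZ} is uniform over $\|y\|\le M$.

For a smooth path $\phi$ and a continuous path $g$, we also have the Riemann--Stieltjes integral
\begin{align}
    \int_{t_0}^{t_1}\scp{\phi_t}{dg_t}:=\lim_{|\cP|\to0}\sum_{\cP}\scp{\phi_s}{g_{s,t}}=\scp{\phi_{t_1}}{g_{t_1}}-\scp{\phi_{t_0}}{g_{t_0}}-\int_{t_0}^{t_1}\big\langle\dot\phi_t\,,\,g_t\big\rangle\,dt\,,\label{eq:parts}
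\end{align}
as one sees by summing the identity $\scp{\phi_s}{g_{s,t}}=\scp{\phi_t}{g_t}-\scp{\phi_s}{g_s}-\scp{\phi_{s,t}}{g_t}$.

\subsection{The Type-II principle}\label{subsec:type II}
We identify $T^*\R^N$ with $\R^{2N}$. Given Hamiltonians $H\in C^1(\R^{2N})$ and $\cH\in C^3(\R^{2N},\R^K)$, the Type-II action of a controlled path $\gamma=(q,p)\in\mathcal{D}^{2\alpha}_Z(\R^{2N})$ is
\begin{align}
    \fS(\gamma)=\scp{p_{t_1}}{q_{t_1}}-\int_{t_0}^{t_1}\scp{p_t}{dq_t}+\int_{t_0}^{t_1}H(\gamma_t)\,dt+\int_{t_0}^{t_1}\cH(\gamma_t)\,d\bZ_t\,.\label{eq:action}
\end{align}
The boundary data $a:=q_{t_0}$ and $b:=p_{t_1}$ are preserved by the variations
\begin{align}
    \gamma^\eps:=\gamma+\eps\xi\,,\quad|\eps|<1\,,\qquad\xi=(\delta q,\delta p)\in C^\infty([t_0,t_1],\R^{2N})\,,\qquad\delta q_{t_0}=\delta p_{t_1}=0\,.\label{eq:variations}
\end{align}
We call $\gamma$ a critical point if $\delta\fS:=\frac{d}{d\eps}\big|_{\eps=0}\fS(\gamma^\eps)$ vanishes for all such $\xi$. To every controlled path $\gamma$, critical or not, we attach the continuous paths
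\begin{align}
    \wh q_t:=a+\int_{t_0}^t\Big(\p_pH(\gamma_r)\,dr+\p_p\cH(\gamma_r)\,d\bZ_r\Big)\,,\qquad
    \wh p_t:=b+\int_t^{t_1}\Big(\p_qH(\gamma_r)\,dr+\p_q\cH(\gamma_r)\,d\bZ_r\Big)\,.\label{eq:hats}
\end{align}
In this notation, the rough Hamilton's equations \cite[Eq.~(2.4)]{HL26} read
\begin{align}
    q_t=\wh q_t\,,\qquad p_t=\wh p_t\,,\qquad\text{for all }t\in[t_0,t_1]\,.\label{eq:hamilton}
\end{align}

\begin{theorem}[Rough Type-II variational principle]\label{thm:RVP}
Let $\bZ$ be an $\alpha$-H\"older rough path with $\alpha\in(\frac13,\frac12]$, not necessarily geometric, and let $H\in C^1(\R^{2N})$ and $\cH\in C^3(\R^{2N},\R^K)$. For every $\gamma=(q,p)\in\mathcal{D}^{2\alpha}_Z(\R^{2N})$ and every variation \eqref{eq:variations}, the first variation exists and equals
\begin{align}
    \delta\fS=\int_{t_0}^{t_1}\Big(\scp{q_t-\wh q_t}{\delta\dot p_t}-\scp{p_t-\wh p_t}{\delta\dot q_t}\Big)\,dt\,.\label{eq:first variation}
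\end{align}
Consequently, $\gamma$ is a critical point of $\fS$ if and only if it satisfies the rough Hamilton's equations \eqref{eq:hamilton}.
\end{theorem}

\begin{proof}
All the paths $\gamma^\eps$ have the same Gubinelli derivative $\gamma'$. The last integral in $\fS(\gamma^\eps)$ is therefore the limit of
\begin{align*}
    \sum_{\cP}h_{s,t}(\gamma_s+\eps\xi_s)\,,\qquad\text{where}\quad h_{s,t}(x):=\cH(x)Z_{s,t}+D\cH(x)\gamma'_s\ZZ_{s,t}\,.
\end{align*}
The $\eps$-derivative of this sum is $\sum_{\cP}\scp{\xi_s}{\nabla h_{s,t}(\gamma^\eps_s)}$, which is the sum in \eqref{eq:def dZ} for $F(x,v)=D\cH(x)v$, $y=(\gamma^\eps,\xi)$ and $y'=(\gamma',0)$. Since $\|y\|$ is bounded for $|\eps|<1$, the derivatives converge uniformly in $\eps$, and we may differentiate under the limit. At $\eps=0$, the bound \eqref{eq:local} for the partial derivatives of $\cH$ gives
\begin{align*}
    \nabla h_{s,t}(\gamma_s)=G_{s,t}+\mathcal{O}(|t-s|^{3\alpha})\,,\qquad\text{where}\quad G_t:=\int_{t_0}^t\nabla\cH(\gamma_r)\,d\bZ_r\,.
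\end{align*}
As $3\alpha>1$, the variation of the last integral in \eqref{eq:action} is the Riemann--Stieltjes integral $\int\scp{\xi}{dG}$. The variation of the $dt$ integral is $\int\scp{\xi}{\nabla H(\gamma)}dt$, and by \eqref{eq:hats} the two add up to $\int\scp{\delta p}{d\wh q}-\int\scp{\delta q}{d\wh p}$.

The sums in \eqref{eq:def pdq} are bilinear, and their $\ZZ$ terms do not depend on $\eps$. Hence the variation of $\int\scp{p}{dq}$ is $\int\scp{p}{\delta\dot q}dt+\int\scp{\delta p}{dq}$, again in the Riemann--Stieltjes sense. Altogether,
\begin{align*}
    \delta\fS=\scp{b}{\delta q_{t_1}}-\int_{t_0}^{t_1}\scp{p_t}{\delta\dot q_t}dt-\int_{t_0}^{t_1}\scp{\delta q_t}{d\wh p_t}-\int_{t_0}^{t_1}\scp{\delta p_t}{d(q-\wh q)_t}\,.
\end{align*}
Apply \eqref{eq:parts} to the last two integrals. In the first, the boundary term cancels $\scp{b}{\delta q_{t_1}}$ because $\delta q_{t_0}=0$ and $\wh p_{t_1}=b$. In the second, it vanishes because $\delta p_{t_1}=0$ and $\wh q_{t_0}=q_{t_0}$. What remains is \eqref{eq:first variation}.

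If \eqref{eq:hamilton} holds, then \eqref{eq:first variation} vanishes. Conversely, every pair of smooth paths occurs as $(\delta\dot q,\delta\dot p)$ for a variation \eqref{eq:variations}: integrate the first from $t_0$ and the second from $t_1$. At a critical point, the continuous paths $q-\wh q$ and $p-\wh p$ are thus orthogonal in $L^2$ to all smooth paths, and so they vanish identically.
\end{proof}

Taking $\bZ$ geometric and $H$, $\cH$ smooth gives \cite[Thm.~2.1]{HL26}. The formula \eqref{eq:first variation} also measures how far an arbitrary controlled path is from satisfying the equations.

\begin{corollary}\label{cor:norm}
Under the assumptions of Theorem \ref{thm:RVP}, the residual of the rough Hamilton's equations satisfies
\begin{align*}
    \big\|(q-\wh q,\,p-\wh p)\big\|_{L^2}=\sup\Big\{\delta\fS\;:\;\xi\text{ as in \eqref{eq:variations}},\ \|\dot\xi\|_{L^2}\le1\Big\}\,.
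\end{align*}
The supremum is unchanged if $\xi$ is required to be polynomial in $t$. In particular, stationarity under polynomial variations already implies \eqref{eq:hamilton}.
\end{corollary}
\begin{proof}
By \eqref{eq:first variation}, $\delta\fS$ is the $L^2$ inner product of the residual with $(\delta\dot p,-\delta\dot q)$. As $\xi$ runs over the polynomial variations, this pair runs over all $\R^{2N}$-valued polynomials, which are dense in $L^2$.
\end{proof}

\begin{remark}[Comparison with the earlier proof]
The proof in \cite{HL26} also differentiates under the integral and integrates by parts, but in the opposite direction, which leaves $\delta q$ and $\delta p$ inside rough integrals. Removing them is the task of \cite[App.~A]{HL26}. There, a sequence of ramp functions is constructed and mollified, the rough integral is split into five pieces, and two of the pieces are estimated on intervals of length $n^{-1}$ against controlled norms of order $n^{2\alpha}$. The equations are then extracted from the limit by varying a free endpoint value. None of these steps is needed above. We apply \eqref{eq:local} only to a bounded family of paths, with $\xi$ fixed, and we let $\xi$ vary only once it appears in an ordinary integral.
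\end{remark}

\begin{remark}[Other boundary conditions]
The Type-I and Type-III principles of \cite[Rem.~2.2]{HL26} follow under the same assumptions. Their actions are $\fS_I=\scp{p_{t_1}}{q_{t_1}}-\fS$, with $\delta q_{t_0}=\delta q_{t_1}=0$, and $\fS_{III}=\scp{p_{t_0}}{q_{t_0}}+\fS_I$, with $\delta q_{t_1}=\delta p_{t_0}=0$. If $\xi$ vanishes at both endpoints, then $\delta\fS_I=\delta\fS_{III}=-\delta\fS$. At a critical point of either action, $q-\wh q$ and $p-\wh p$ are therefore orthogonal to all smooth paths of mean zero. They are then constant, and each vanishes at one endpoint, so \eqref{eq:hamilton} holds.

For the converse, keep the boundary terms in the proof of Theorem \ref{thm:RVP}. For a smooth $\xi$ with no endpoint conditions, they add $\scp{\wh p_{t_0}}{\delta q_{t_0}}+\scp{\delta p_{t_1}}{\wh q_{t_1}}$ to the right hand side of \eqref{eq:first variation}. On a solution of \eqref{eq:hamilton} this gives
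\begin{align*}
    \delta\fS_I=\scp{p_{t_1}}{\delta q_{t_1}}-\scp{p_{t_0}}{\delta q_{t_0}}\,,\qquad
    \delta\fS_{III}=\scp{p_{t_1}}{\delta q_{t_1}}+\scp{\delta p_{t_0}}{q_{t_0}}\,,
\end{align*}
and each vanishes under its own endpoint conditions.
\end{remark}

\begin{remark}[The Gubinelli derivative]
As in \cite[Thm.~2.1]{HL26}, the equations \eqref{eq:hamilton} are integral identities, in which the rough integrals are formed with the derivative $\gamma'$ that comes with $\gamma$. When they hold, \eqref{eq:local} shows that $(\p_p\cH,-\p_q\cH)(\gamma)$ is also a Gubinelli derivative of $\gamma$. It coincides with $\gamma'$ whenever such derivatives are unique, for instance when $Z$ is truly rough \cite[Prop.~6.4]{FH20}. For a general driver, criticality does not determine $\gamma'$. Indeed, if $\bZ=0$ and $H=0$, a constant path is critical for every $\alpha$-H\"older choice of $\gamma'$.
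\end{remark}

\begin{remark}[Adjoint systems]
Let $H=\scp{p}{f(q)}$ and $\cH_k=\scp{p}{\sigma_k(q)}$ for vector fields $f\in C^1$ and $\sigma_1,\ldots,\sigma_K\in C^3$ on $\R^N$. Theorem \ref{thm:RVP} then identifies the critical points of $\fS$ with the controlled paths that satisfy, in integral form, the rough adjoint system of \cite[Sec.~2.2]{HL26},
\begin{align*}
    dq_t=f(q_t)\,dt+\sigma_k(q_t)\,d\bZ^k_t\,,\qquad dp_t=-Df(q_t)^*p_t\,dt-D\sigma_k(q_t)^*p_t\,d\bZ^k_t\,,\qquad q_{t_0}=a\,,\quad p_{t_1}=b\,.
\end{align*}
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}
We have proved the rough Type-II variational principle on $T^*\R^N$, for $\alpha\in(\frac13,\frac12]$, without a rough fundamental lemma. Two observations carry the proof. A smooth variation does not change the Gubinelli derivative, so the first variation consists of Riemann--Stieltjes integrals. Each of $\delta q$ and $\delta p$ is fixed at only one endpoint, so their time derivatives are arbitrary. No chain rule along $\bZ$ is used, which is why the driver need not be geometric.

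We have not addressed the following questions.
\begin{itemize}
    \item \textbf{Conservation laws for non-geometric drivers.} The conservation laws in \cite{HL26} are derived using the ordinary chain and product rules, and Theorem \ref{thm:RVP} does not extend them beyond geometric rough paths. One could seek a variational description of the correction terms that arise in general.
    \item \textbf{Rougher drivers.} For $\alpha\le\frac13$, the sums defining the action involve higher levels of the rough path. It is natural to try the same termwise differentiation in that setting.
\end{itemize}

\end{document}
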